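\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amssymb,amsmath}

\newcommand{\E}{\mathrm{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Unsupervised Peer Grading When Authors Can Imitate Weaker Work}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peer graders can agree perfectly without reading anything, for instance by grading a hash of each submission. We show that the authors of the submissions can be enlisted to expose such strategies. We assume that abilities are independent and identically distributed, that a student can write at no cost any document whose quality is within her ability, and that reviewers do not communicate about the documents they receive. In our scheme each student hands in a second, unmarked document, and is rewarded if it is judged better than her submission. Each student does four reviews, and the instructor grades nothing. In large classes, truthful grading is an equilibrium, and every equilibrium whose squared error exceeds the truthful error by more than a chosen $\varepsilon$ is strictly worse for every student. Grading strategies are otherwise unrestricted. We prove this for real-valued qualities with a known atomless distribution and known bounded zero-mean noise, and for a known finite linear scale with unknown but nondegenerate distribution and noise. On a partially ordered finite scale, such schemes exist exactly when the true grade is invariant under the automorphisms of the order. The guarantee extends to approximate equilibria, and in that form it is impossible on finite scales with one document per student.
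\end{abstract}

\section{Introduction}

Peer grades are useful only if they reflect the work being graded. An instructor who reads no submissions cannot check this directly. She can check that reviewers agree, and that their grades are as spread out as she expects. De Alfaro, Shavlovsky and Polychronopoulos \cite{source} built an unsupervised incentive scheme on these two checks, aimed at classes in which everybody gives the top grade.

Both checks are passed by a class that computes each grade from a hash of the submission. In \cite{source} such strategies are set aside as not \emph{admissible}, on the ground that students with unlucky hashes would refuse to go along. Gao, Wright and Leyton-Brown \cite{gao} showed that the difficulty is general. When reviewers share a cheap signal, a mechanism without ground truth cannot tell it from the signal it wants, and the truthful equilibrium can be Pareto dominated.

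That argument treats the graded objects as given. In a classroom they are written by the players, and we show that this makes unsupervised grading possible with no admissibility assumption.

We ask each student for a second document, her \emph{challenge}. Challenges are mixed with the submissions, and a student is rewarded if her challenge is judged better than her own submission. If grading is correct, she has no way to win, since her submission is already her best work. If the reviewers grade a hash, or reverse the scale, she has a good chance of winning by imitating a random classmate. She needs to know neither her own ability nor the hash function. So when students are paid to beat themselves and fail, grades must be monotone in ability. Monotone grades that use the whole scale, or that have the right distribution, are correct.

Noise complicates this argument. A challenge may win by luck. An unbiased correction for the noise takes negative values, which colluding reviewers could use to punish challengers. If the noise is unknown, it must also be estimated from the reports of those same reviewers. We use a reward whose expectation is a sum of squares however the reviewers behave, and we prove an error bound that holds for every noise estimate in a bounded class, right or wrong.

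Our assumptions are that abilities are independent and identically distributed, that any document within a student's ability is free for her to write, that reviewers do not communicate about their documents, and that the class is large. Under them, the instructor can compute from the reports a \emph{certificate} whose expectation bounds the true grading error, up to a small slack, in every equilibrium. The bound is nearly exact under truthful grading. Charging the certificate to the class makes every noticeably less accurate equilibrium worse for every student than the truthful one.

Theorem~\ref{th-finite} proves this on a known finite scale. It requires no knowledge of the quality distribution or the noise beyond a nondegeneracy bound. The scale may be partially ordered, provided that the true grade is invariant under its automorphisms. This always holds on a linear scale, and by Theorem~\ref{th-symmetry} it is necessary. Theorem~\ref{th-real} treats real qualities observed with additive noise, as in \cite{source}, when the quality distribution is known and atomless and the noise is known, bounded and centered. Theorem~\ref{th-one} shows that on finite scales the second document is necessary for a guarantee that, like ours, covers approximate equilibria.

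We do not claim that the truthful equilibrium is unique. Uninformative equilibria remain, but they produce a poor certificate and hurt everyone.

\section{Related Work}

The unsupervised scheme of \cite{source} rewards agreement and grade variance. Its analysis compares truthful grading with two families of strategies: the true grade plus noise, and a constant plus noise. We take from it the goal that the best equilibrium be accurate, and the use of a score term based on class-wide statistics. The hierarchical schemes of \cite{source,evaluations} and the monitoring chains of \cite{ichihashi} obtain unique equilibria, but need a trusted evaluator at the top.

Peer prediction \cite{miller} makes truthful reporting an equilibrium by scoring each report as a forecast of another. We use it to pay for reading, with the forecast learned from data as in \cite{witkowski}. Multi-task mechanisms \cite{dasgupta,shnayder,kong} also make truthful reporting a best-paid equilibrium. They assume that reviewers have no other shared signal about a task, and relabelings of the signals pay equally well. Without knowledge of the prior, this tie is unavoidable for exogenous tasks \cite{selection}.

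Several works address the cheap signals of \cite{gao}. The mechanisms of \cite{expertise} assume a hierarchy of signals in which diligent reviewers can also report the cheaper ones. The recent mechanism of \cite{speakeasy} lets the principal sample from a given list of cheap sources and penalizes similarity to them. Our instructor does not list, sample or elicit cheap signals, and the students may select one after the deadline. In exchange, we need the tasks to be written by participants who control those signals. Our two impossibility proofs adapt the arguments of \cite{selection} and \cite{gao}.

The assumption that stronger types can imitate weaker ones comes from mechanism design with partial verification \cite{green}, where the designer sees the evidence herself. Authors are used as a source of information in \cite{su}, which takes the review scores to be unbiased. The idea that gaming can reveal which features matter appears in \cite{bechavod}, for a learner who observes true labels. Fitting a confusion matrix without ground truth goes back to \cite{dawid}, and inverting it to obtain unbiased scores is standard \cite{natarajan,liu}.

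\section{Problem Setting}

\subsection{Documents and Reviews}

A \emph{scale} is a partially ordered set $(\Theta,\preceq)$ of qualities, with a nonconstant, strictly increasing true grade $q:\Theta\to[0,1]$. The relation $b\preceq\theta$ means that anyone capable of work of quality $\theta$ is capable of work of quality $b$. The instructor knows the scale.

A \emph{document} is a pair $z=(b,x)$ of a quality $b$ and a \emph{form} $x\in X$. The form stands for everything else about the document: wording, length, hash, or secret marks. The set $X$ is finite, arbitrary, and unknown to the instructor.

There are $n$ students. Student $u$ has an ability $\theta_u\in\Theta$ and a private hint $y_u$ about it, which may reveal anything from nothing to everything. The pairs $(\theta_u,y_u)$ are independent and identically distributed, and $\theta_u$ has law $\pi$. To write a document, a student who has seen her hint aims at a target $(b,x)$. She obtains $(b,x)$ if $b\preceq\theta_u$, and $(\theta_u,x)$ otherwise. She may also simply \emph{do her best} and obtain $(\theta_u,x)$. Writing is free.

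After the deadline, each student learns her own ability. A random \emph{convention} $\omega$ is then drawn, independently of everything else, and each student sees some function of it. The convention models any device for coordinating reviews, such as a key for a hash function.

A reviewer sees the forms of her documents for free. By paying $C>0$ she can read a document of quality $b$ and obtain a signal $s\in S$ with law $P(\cdot\mid b)$. Signals are independent given the qualities. For each document she reports an element of $S$. An \emph{environment} specifies $\pi$, $P$, $X$, the hints and the convention. We consider two classes.

\begin{itemize}
\item \emph{Finite scales.} Here $S=\Theta$ has $L$ elements, and hints take finitely many values. The environment is \emph{$\kappa$-regular}, for $0<\kappa\le1$, if three conditions hold. Every $\pi(\theta)$ is at least $\kappa$. The matrix $P$, with columns $P(\cdot\mid b)$, has an inverse with entries in $[-1/\kappa,1/\kappa]$. Finally, $\E[q(s)\mid\theta]-\E[q(s)\mid b]\ge\kappa$ whenever $b\prec\theta$. The instructor knows only $\kappa$ and $C$.
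\item \emph{The real scale.} Here $\Theta=[0,1]$, $\pi$ is atomless, and $s=b+\xi$, where $\xi$ is independent of $b$, $\E\xi=0$ and $|\xi|\le1$. We put $S=[-1,2]$ and $q(s)=s$. The instructor knows $\pi$, the law of $\xi$, and $C$.
\end{itemize}

\subsection{Grading Strategies and Incentives}

An \emph{unsupervised scheme} collects a fixed number of documents from each student, one of which is her \emph{submission}. It gives each student $k\ge1$ different documents by other students, with every submission going to someone. It collects the reports and assigns bounded scores. It may ask for further messages along with the documents or the reports, but it never looks at a document. A student's utility is her score minus her reading costs.

Strategies may be randomized and may differ between students. Which documents a student reads, and what she reports on each, may depend in any measurable way on all she has seen. A profile of strategies is a \emph{$\delta$-equilibrium} if no student can raise her expected utility by more than $\delta$ by deviating. It is an \emph{equilibrium} if this holds with $\delta=0$.

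Let $\theta$ be the ability of a random student and $r_1$ the first report on her submission. The \emph{error} of a profile is
\[
\err=\max_{a\in\Theta}\E\big[(q(r_1)-q(a))^2\mid\theta=a\big]
\]
on a finite scale, and $\err=\E(r_1-\theta)^2$ on the real scale. On a finite scale, $\err\le\sigma^2$ says that a random review is $\sigma$-truthful in the sense of \cite{source}, with the author's ability as the true quality.

A profile is \emph{truthful} if every student does her best on her submission, reads all her documents, and reports her signals. We denote by $\sigma_0^2$ the error of a truthful profile.

\begin{definition}\label{def-secure}
A scheme is \emph{$\varepsilon$-secure} for a class of environments if there is $\delta>0$ such that, in every environment of the class:
\begin{enumerate}
\item[(a)] some truthful profile is an equilibrium;
\item[(b)] every $\delta$-equilibrium with $\err>\sigma_0^2+\varepsilon$ gives each student strictly less expected utility than every truthful equilibrium.
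\end{enumerate}
\end{definition}

\section{Grading with Challenges}

\subsection{The Scheme}

Each student hands in a submission $z$ and a challenge $z'$. Assume $n\ge46$. The students are secretly seated, uniformly at random, on two rings of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The reviewers of seat $i$ are seats $i+1$, $i+4$, $i+9$ and $i+11$ of the same ring. Independently for each $i$, they are secretly numbered $1$ to $4$ at random. Reviewers 1 and 2 receive $z$, and reviewers 3 and 4 receive $z'$. Every student thus receives four documents, which are shown unlabeled and in random order.

Let $r^u=(r_1,r_2,r_3,r_4)$ be the reports on the documents of $u$. Let $\hat p_A$ be the empirical distribution of these quadruples in ring $A$. We write $\langle f,p\rangle$ for the mean of $f$ under a distribution $p$ on $S^4$.

A \emph{test} consists of a constant $K>0$ and a set of \emph{decoders} $\lambda$, each with a challenge reward $R_\lambda:S^4\to\mathbb R$ and an error estimate $\Phi_\lambda(p)$. It defines the certificate
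\[
\Psi(p)=\min_\lambda\Psi_\lambda(p),\qquad
\Psi_\lambda(p)=\Phi_\lambda(p)+K\langle R_\lambda,p\rangle .
\]
We require the minimum to be attained, and write $\lambda_A$ for a fixed choice of minimizer at $\hat p_A$. We also require finitely many bounded functions $f_j$ such that, uniformly in $\lambda$, the reward $R_\lambda$ is a linear combination of the $f_j$ with bounded coefficients, and $\Phi_\lambda(p)$ is a bounded Lipschitz function of the numbers $\langle f_j,p\rangle$.

If $B$ is the ring that does not contain $u$, the score of $u$ is
\begin{equation}\label{eq-score}
\frac{q(r_1)+q(r_2)}2+\eta R_{\lambda_B}(r^u)-\alpha\ell_u-W\,\Psi(\hat p_B).
\end{equation}
Here $\eta,\alpha,W$ are positive constants. The review loss $\ell_u$ has one bounded term for each submission that $u$ reviews, and none for challenges. The term compares her report with the other report on that submission, and may depend on $\hat p_B$.

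The parts of (\ref{eq-score}) are separated. A student cannot affect the other ring, so $W$ has no effect on her incentives. The differences between distinct elements of $\{0,1,4,9,11\}$ are all distinct modulo the ring size, so none of her co-reviewers receives a document from her. Hence her submission affects only the first two terms, her challenge only the second, and her reviewing only the third and her costs.

\subsection{The Certificate in Equilibrium}

Fix a profile and a value of $\omega$. A \emph{sample student} is a uniformly chosen student with freshly drawn ability, hint and private randomness. For a document $z$, let $\mu(z)$ be the law of the report that a sample student gives to $z$ when she receives it in random order with three other documents. Each of the three comes from an independent sample student, and is equally likely to be that student's submission or challenge.

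In the \emph{ideal experiment}, a sample student with ability $\theta$ writes $(z,z')$, and four reports are drawn independently from $\mu(z),\mu(z),\mu(z'),\mu(z')$. Let $p$ be the law of these reports, and let $e$ be the error computed from the law of $(\theta,r_1)$.

We use a single deviation. To \emph{imitate}, a student privately simulates an independent sample student, with ability $\theta^\circ$ and submission $z^\circ$, and aims her challenge at $z^\circ$. She behaves as before in all other respects. The quality of $z^\circ$ is at most $\theta^\circ$, so
\begin{equation}\label{eq-imitate}
\theta^\circ\preceq\theta\quad\Longrightarrow\quad z'=z^\circ .
\end{equation}
Let $p^\circ$ be the law of the reports in the ideal experiment when the author imitates and $\mu$ is unchanged. The quantities $p,p^\circ,e$ depend on $\omega$, but the deviation does not.

\begin{definition}
A test is \emph{sound} if, for every profile, every $\omega$ and every decoder $\lambda$,
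\[
e\le\Phi_\lambda(p)+K\langle R_\lambda,p^\circ\rangle .
\]
It is \emph{$\gamma$-tight} if $\Psi(p)\le\sigma_0^2+2\gamma$ in every truthful profile.
\end{definition}

Soundness refers to $p^\circ$, which the instructor never observes. The next lemma shows that in equilibrium the actual challenges can take its place. Constants in $O(\cdot)$ depend only on the test and, on a finite scale, on $\kappa$.

\begin{lemma}\label{lem-cert}
Suppose the test is sound and no student can gain more than $\delta$ by imitating. Then for every student, with $B$ the ring that does not contain her,
\[
\err\le\E\,\Psi(\hat p_B)+K\delta/\eta+O(n^{-1/2}).
\]
If the test is $\gamma$-tight, then $\E\,\Psi(\hat p_B)\le\sigma_0^2+2\gamma+O(n^{-1/2})$ in every truthful profile.
\end{lemma}

\begin{proof}
For each student of ring $A$, consider the reports she would receive if she alone imitated. Let $\hat p^\circ_A$ be their empirical distribution. By Lemma~\ref{lem-sampling} of the Appendix, applied to each $f_j$, the three quantities
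\[
\Delta_A=\sup_\lambda|\Psi_\lambda(\hat p_A)-\Psi_\lambda(p)|,\qquad
\sup_\lambda|\langle R_\lambda,\hat p_A-p\rangle|,\qquad
\sup_\lambda|\langle R_\lambda,\hat p^\circ_A-p^\circ\rangle|
\]
have expectation $O(n^{-1/2})$. Since $|\Psi(\hat p_B)-\Psi(p)|$ is at most the sum of $\Delta_A$ over the two rings,
\begin{equation}\label{eq-close}
\E\,\Psi(\hat p_B)=\E\,\Psi(p)+O(n^{-1/2}).
\end{equation}
This proves the second claim.

Let $A'$ denote the ring other than $A$. Imitation by a student of $A$ changes only the second term of (\ref{eq-score}), and leaves $\lambda_{A'}$ unchanged. Averaging the gains of all students gives
\[
\sum_A\frac{|A|}n\,\E\langle R_{\lambda_{A'}},\hat p_A^\circ-\hat p_A\rangle\le\frac\delta\eta ,
\]
and therefore
\begin{equation}\label{eq-gain}
\sum_A\frac{|A|}n\,\E\langle R_{\lambda_{A'}},p^\circ-p\rangle\le\frac\delta\eta+O(n^{-1/2}).
\end{equation}
Soundness holds for every decoder, so it holds for the random decoder $\lambda_{A'}$. As this decoder is optimal for $\hat p_{A'}$,
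\[
e\le\Psi_{\lambda_{A'}}(p)+K\langle R_{\lambda_{A'}},p^\circ-p\rangle
\le\Psi(p)+2\Delta_{A'}+K\langle R_{\lambda_{A'}},p^\circ-p\rangle .
\]
We average over $A$ with weights $|A|/n$, take expectations, and apply (\ref{eq-gain}) and (\ref{eq-close}). This gives the stated bound for $\E e$. Finally, $\err\le\E e+O(1/n)$ by Lemma~\ref{lem-sampling}. On a finite scale this last step uses that abilities are independent of $\omega$, that $\pi\ge\kappa$, and that a maximum of expectations is at most the expected maximum.
\end{proof}

\begin{lemma}\label{lem-secure}
Suppose the test is sound and $(\varepsilon/9)$-tight for a class of environments. Suppose $\eta$ and $\alpha$ are such that a truthful equilibrium exists throughout the class for all large $n$. Then there are $W$, $\delta$ and $n_0$ such that the scheme is $\varepsilon$-secure for $n\ge n_0$. Moreover,
\begin{equation}\label{eq-cert}
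\E\,\Psi(\hat p_B)\ge\err-\frac\varepsilon3\ \text{ in every $\delta$-equilibrium},\qquad
\E\,\Psi(\hat p_B)\le\sigma_0^2+\frac\varepsilon3\ \text{ in every truthful profile}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\delta=\eta\varepsilon/(6K)$, and $n_0$ so large that the $O(n^{-1/2})$ terms in Lemma~\ref{lem-cert} are at most $\varepsilon/9$. This gives (\ref{eq-cert}). In a $\delta$-equilibrium with $\err>\sigma_0^2+\varepsilon$, the last term of (\ref{eq-score}) therefore costs each student over $W\varepsilon/3$ more, in expectation, than in a truthful profile. The rest of her utility is bounded in absolute value by a constant $U$ independent of $n$ and $W$. Take $W=6U/\varepsilon$.
\end{proof}

The proof of Lemma~\ref{lem-cert} does not assume that reviewers are rational. Conclusion (b) of Definition~\ref{def-secure} thus also covers a binding agreement on what to submit and how to grade, as long as each student remains free to choose her challenge.

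\section{Finite Scales}

An \emph{automorphism} of the scale is a bijection $\varphi:\Theta\to\Theta$ such that $b\preceq a$ if and only if $\varphi(b)\preceq\varphi(a)$. We call $q$ \emph{invariant} if $q\circ\varphi=q$ for every automorphism $\varphi$.

A decoder is a matrix $(\lambda_a(s))_{a,s\in\Theta}$ with $|\lambda_a(s)|\le1/\kappa$ and $\sum_a\lambda_a(s)=1$ for every $s$. It is a guess at $P^{-1}$. For $\gamma>0$, we set $K=L^4/(\kappa^4\gamma)$ and
\begin{align*}
R_\lambda(r)&=\sum_{a,b:\ b\not\preceq a}\lambda_a(r_1)\lambda_a(r_2)\lambda_b(r_3)\lambda_b(r_4),\\
\Phi_\lambda(p)&=\max_a\frac{(N_a)_+}{\max(M_a,\kappa)}+\frac1\kappa\sum_a(\kappa-M_a)_++\gamma ,
\end{align*}
where $M_a=\langle\lambda_a(r_1),p\rangle$ and $N_a=\langle\lambda_a(r_1)(q(r_2)-q(a))^2,p\rangle$. The first term of $\Phi_\lambda$ is the error that we would infer if the decoder were right. The second penalizes a class that leaves part of the scale unused. The decoders form a compact set, and the indicators of the points of $S^4$ serve as the $f_j$, so this is a test.

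\begin{lemma}\label{lem-finite}
If $q$ is invariant, this test is sound and $\gamma$-tight in every $\kappa$-regular environment.
\end{lemma}

\begin{proof}
Fix a profile, $\omega$ and $\lambda$. Let $v_a(z)$ be the mean of $\lambda_a$ under $\mu(z)$, so that $\sum_av_a(z)=1$. Given the two documents, the expected reward in the ideal experiment is
\begin{equation}\label{eq-squares}
\sum_{b\not\preceq a}v_a(z)^2\,v_b(z')^2 .
\end{equation}
Hence $D=\langle R_\lambda,p^\circ\rangle\ge0$. Put $\rho=L^2\sqrt D/\kappa$. Since $2\rho/\kappa=2\sqrt{\gamma KD}\le\gamma+KD$, soundness will follow from
\begin{equation}\label{eq-goal}
e\le\Phi_\lambda(p)-\gamma+2\rho/\kappa .
\end{equation}
As $e\le1$ and $\Phi_\lambda(p)\ge\gamma$, we may assume $\rho<1$.

We first show that the decoded label of a submission is nearly a monotone function of ability. Let $w_a(\theta)=\E[v_a(z)^2\mid\theta]$ for the submission $z$ of a sample student. All terms of (\ref{eq-squares}) are nonnegative, and $(\theta^\circ,z^\circ)$ is an independent copy of $(\theta,z)$. So (\ref{eq-imitate}) and $\pi\ge\kappa$ give
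\begin{equation}\label{eq-pair}
w_a(\theta)\,w_b(\theta^\circ)\le D/\kappa^2=\rho^2/L^4
\qquad\text{whenever }\theta^\circ\preceq\theta\text{ and }b\not\preceq a .
\end{equation}
Let $\varphi(\theta)$ be a label $a$ that maximizes $w_a(\theta)$. From $\sum_av_a=1$ we have $\sum_av_a^2\ge1/L$, and so $w_{\varphi(\theta)}(\theta)\ge1/L^2$. If $\theta^\circ\preceq\theta$ and $\varphi(\theta^\circ)\not\preceq\varphi(\theta)$, then (\ref{eq-pair}) would give $\rho\ge1$. Thus $\varphi$ preserves the order.

If $b\ne\varphi(\theta)$, then $b\not\preceq\varphi(\theta)$ or $\varphi(\theta)\not\preceq b$. In either case, (\ref{eq-pair}) with $\theta^\circ=\theta$ gives $w_b(\theta)\le\rho^2/L^2$, so $\E[|v_b(z)|\mid\theta]\le\rho/L$. Also $|v_{\varphi(\theta)}-1|\le\sum_{b\ne\varphi(\theta)}|v_b|$. Therefore, for every label $a$,
\begin{equation}\label{eq-pure}
\E\,\big|v_a(z)-\one\{\varphi(\theta)=a\}\big|\le\rho .
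\end{equation}

\smallskip\noindent\textbf{Case 1: $\varphi$ is not onto.}
For a label $a$ outside its image, (\ref{eq-pure}) gives $M_a=\E v_a(z)\le\rho$. The second term of $\Phi_\lambda$ is then at least $1-\rho/\kappa$, and (\ref{eq-goal}) follows from $e\le1$.

\smallskip\noindent\textbf{Case 2: $\varphi$ is onto.}
Then $\varphi$ is a permutation. Its inverse is a power of $\varphi$, and so preserves the order. Thus $\varphi$ is an automorphism, and $q\circ\varphi=q$. Let $t$ be an ability at which the maximum defining $e$ is attained, and let $a=\varphi(t)$. Let $h(z)\in[0,1]$ be the mean of $(q(\cdot)-q(a))^2$ under $\mu(z)$. Then $e=\E[h(z)\mid\theta=t]$. Since $r_1$ and $r_2$ are independent given $z$, we have $N_a=\E[v_a(z)h(z)]$. By (\ref{eq-pure}) and $\pi(t)\ge\kappa$,
\[
N_a\ge\pi(t)e-\rho,\qquad \max(M_a,\kappa)\le\pi(t)+\rho .
\]
Hence $e\max(M_a,\kappa)\le N_a+2\rho$, which implies (\ref{eq-goal}).

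\smallskip
For tightness take $\lambda=P^{-1}$. It is a decoder, because the columns of $P$, and hence those of $P^{-1}$, sum to one. In a truthful profile, $v_a(z)$ is the indicator that $z$ has quality $a$. The submission has quality $\theta$ and the challenge has quality at most $\theta$, so (\ref{eq-squares}) vanishes. Moreover $M_a=\pi(a)\ge\kappa$, and $N_a/M_a$ is the truthful error at ability $a$. Thus $\Psi_\lambda(p)=\sigma_0^2+\gamma$.
\end{proof}

It remains to pay for reading. Let $\hat c(s)$ be the conditional distribution of $r_2$ given $r_1=s$ under $\hat p_B$, or the uniform distribution if $s$ does not occur. A reviewer who reports $s$ on a submission whose other report is $s'$ incurs the loss $\|\hat c(s)-\one_{s'}\|_2^2$, where $\one_{s'}$ is the point mass at $s'$.

\begin{lemma}\label{lem-exist}
There are $\eta$, $\alpha$ and $n_1$, depending only on the scale, $\kappa$ and $C$, such that for $n\ge n_1$ every $\kappa$-regular environment has a truthful equilibrium.
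\end{lemma}

\begin{proof}
Let everyone play truthfully and use one fixed form. The choice of challenges, as functions of the hints, is then a finite game. Choose them according to a mixed Nash equilibrium of that game. By the separation of (\ref{eq-score}), we can check writing and reviewing separately.

\emph{Writing.} Truthful reviewers ignore forms. Whenever another target changes the quality of the submission, it lowers the expected grade by at least $\kappa$. It raises the challenge term by at most $2\eta L^2/\kappa^4$. With $\eta=\kappa^5/(3L^2)$, doing one's best is therefore optimal for any challenge. Given this, the challenge is optimal by construction.

\emph{Reviewing.} The two signals $(s,s')$ on a submission have the joint law $P\,\mathrm{diag}(\pi)P^{\top}$, which is an invertible matrix. So every signal has positive probability, and the conditional laws $c(s)$ of $s'$ given $s$ are distinct. The $\kappa$-regular pairs $(\pi,P)$ form a compact set. Hence there is a single $\beta>0$ with $\Pr(s)\ge\beta$ and $\|c(s)-c(t)\|_2^2\ge2\beta$ for all $s\ne t$.

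Given the seating, $\hat c$ is computed from independent draws of $(s,s')$ in the other ring. It converges to $c$ in probability, uniformly over the class, by Chebyshev's inequality. For large $n$, reporting $t\ne s$ on a submission with signal $s$ thus raises the expected loss by
\[
\E\|\hat c(t)-c(s)\|_2^2-\E\|\hat c(s)-c(s)\|_2^2\ge\beta .
\]

Now fix one of a reviewer's documents. Condition on her private data, on $\omega$, and on the signals she would obtain from the other three. The document is still a submission with probability $1/2$, and in that case its signals have the law above. If she reads it, reporting her signal is optimal. If she does not, and it is a submission, her report differs from the unseen signal with probability at least $\beta$. So skipping the document costs at least $\alpha\beta^2/2$ and saves $C$. With $\alpha=2C/\beta^2$, truthful reviewing is optimal on each document separately, and hence overall.
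\end{proof}

\begin{theorem}\label{th-finite}
Let the scale be finite with $q$ invariant, and let $\kappa$, $C$ and $\varepsilon>0$ be given. There are parameters and a class size $n_0$, depending only on these data, such that for all $n\ge n_0$ the scheme (\ref{eq-score}) is $\varepsilon$-secure for the $\kappa$-regular environments. Its certificate satisfies (\ref{eq-cert}).
\end{theorem}

\begin{proof}
Take $\gamma=\varepsilon/9$ and combine Lemmas~\ref{lem-secure}, \ref{lem-finite} and~\ref{lem-exist}.
\end{proof}

\emph{Example.} A linear scale, such as letter grades, has no automorphism other than the identity, so the theorem always applies. For another example, let a homework consist of exercises that can be mastered separately. A quality is the set of solved exercises, ordered by inclusion, and the automorphisms permute the exercises. The theorem applies when the grade depends only on the number solved. By Theorem~\ref{th-symmetry} below, no scheme gives the same guarantee if the exercises carry unequal weights.

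\section{Real-Valued Grades}

On the real scale, monotone grades can cover the whole range and still be wrong. We use the known distribution $\pi$ to rule this out.

The test has a single decoder, a polynomial $\lambda_t(s)$ in $t\in[0,1]$ and $s$. It is meant to estimate whether the quality exceeds $t$. For $\gamma>0$, we set $K=12^4/\gamma^3$ and
\begin{align*}
R(r)&=\int_0^1(1-\lambda_t(r_1))(1-\lambda_t(r_2))\,\lambda_t(r_3)\lambda_t(r_4)\,dt,\\
\Phi(p)&=\Big\langle r_2^2+\int_0^12(t-r_2)\lambda_t(r_1)\,dt,\ p\Big\rangle
+4\int_0^1\big|\langle\lambda_t(r_1),p\rangle-\Pr(\theta>t)\big|\,dt+\gamma .
\end{align*}
Finitely many monomials in the reports serve as the $f_j$.

\begin{lemma}\label{lem-real}
This test is sound for every polynomial $\lambda$, and $\gamma$-tight for a suitable one.
\end{lemma}

\begin{proof}
Let $V_t(z)$ be the mean of $\lambda_t$ under $\mu(z)$. For a sample student put
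\[
J_t=\E\,|V_t(z)-\one\{\theta>t\}| .
\]
For every report $r$ we have $|t-r|\le2$ and
\[
(r-\theta)^2=r^2+\int_0^12(t-r)\one\{\theta>t\}\,dt .
\]
Since $r_1$ and $r_2$ are independent and identically distributed given $(\theta,z)$, the first term of $\Phi(p)$ differs from $e$ by at most $4\int_0^1J_t\,dt$.

Write $D=\langle R,p^\circ\rangle=\int_0^1D_t\,dt$, where $D_t=\E[(1-V_t(z))^2V_t(z')^2]$ under imitation. Fix $t$, and for $\tau\in[0,1]$ let
\[
F(\tau)=\E[V_t(z)^2\one\{\theta\le\tau\}],\qquad
G(\tau)=\E[(1-V_t(z))^2\one\{\theta>\tau\}].
\]
Restricting to the event $\theta^\circ\le\tau<\theta$ and using (\ref{eq-imitate}) gives $F(\tau)G(\tau)\le D_t$. As $\pi$ is atomless, $F$ and $G$ are continuous, with $F(0)=G(1)=0$. So for some $\tau$ we have $F(\tau)=G(\tau)\le\sqrt{D_t}$. For this $\tau$,
\[
\E\,|V_t(z)-\one\{\theta>\tau\}|\le\sqrt{F(\tau)+G(\tau)}\le\sqrt2\,D_t^{1/4}.
\]
The events $\{\theta>\tau\}$ and $\{\theta>t\}$ are nested, so
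\[
\E\,|\one\{\theta>\tau\}-\one\{\theta>t\}|=|\Pr(\theta>\tau)-\Pr(\theta>t)|
\le\sqrt2\,D_t^{1/4}+|\E V_t(z)-\Pr(\theta>t)| .
\]
Adding the two bounds gives $J_t\le3D_t^{1/4}+|\E V_t(z)-\Pr(\theta>t)|$. By Jensen's inequality, $e\le\Phi(p)-\gamma+12D^{1/4}$. Since $x\le\gamma+x^4/\gamma^3$ for all $x\ge0$, this is at most $\Phi(p)+KD$, and the test is sound.

For tightness, let $\zeta=\min(1,\gamma/(16+20K))$. By the Weierstrass theorem, there is a polynomial $H(t,b)$ within $\zeta$ of $\min(1,(b-t)_+/\zeta)$ on $[0,1]^2$. The map $f\mapsto\E f(\cdot+\xi)$ preserves the degree and leading coefficient of a polynomial, so it is invertible on polynomials. We can therefore choose $\lambda$ with $\E\lambda_t(b+\xi)=H(t,b)$.

In a truthful profile, $V_t(z)=H(t,\theta)$, and $V_t(z')=H(t,b)$ for some $b\le\theta$. Then $\int_0^1J_t\,dt\le2\zeta$, so $\Phi(p)\le\sigma_0^2+16\zeta+\gamma$. The product $(1-H(t,\theta))^2H(t,b)^2$ is at most $4\zeta^2$ if $t\ge\theta$ or $t\le\theta-\zeta$, and at most $16$ otherwise. Hence $\langle R,p\rangle\le20\zeta$, and $\Psi(p)\le\sigma_0^2+2\gamma$.
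\end{proof}

For the review loss, let $c(s)$ be a bounded version of $\E[s'\mid s]$, where $s,s'$ are two signals on a document whose quality has law $\pi$. A reviewer who reports $s$ on a submission whose other report is $s'$ incurs the loss $(c(s)-s')^2$.

\begin{theorem}\label{th-real}
On the real scale, fix an atomless $\pi$, a zero-mean noise law on $[-1,1]$, and $C,\varepsilon>0$. There are parameters and a class size $n_0$, depending only on these data, such that for all $n\ge n_0$ the scheme (\ref{eq-score}) is $\varepsilon$-secure for all forms, hints and conventions. Its certificate satisfies (\ref{eq-cert}).
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem-secure} and~\ref{lem-real}, with $\gamma=\varepsilon/9$, we only need a truthful equilibrium. Let everyone play truthfully with one fixed form. Documents of qualities $b$ and $b'$ earn their author
\[
b+\eta\int_0^1(1-H(t,b))^2H(t,b')^2\,dt
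\]
in expectation. For small $\eta$ this increases in $b$ for every $b'$, so doing one's best is optimal. Given a hint, its expectation is continuous in the target quality of the challenge. Let each student aim at the smallest maximizer.

A reviewer who reads a submission minimizes her expected loss by reporting her signal. One who does not read it loses at least $\operatorname{Var}c(s)$ more. This variance is positive, since $\operatorname{Cov}(s,c(s))=\operatorname{Cov}(s,s')=\operatorname{Var}\theta>0$. The document-by-document argument of Lemma~\ref{lem-exist} then applies with $\alpha=2C/\operatorname{Var}c(s)$.
\end{proof}

\section{Limits of Unsupervised Grading}

We now show that Theorem~\ref{th-finite} needs both the invariance of $q$ and the second document. Call an environment on a finite scale \emph{exact} if $\pi$ is uniform, signals equal qualities, and hints are constant. Exact environments have $\sigma_0=0$, and they are $\kappa$-regular for all small $\kappa$. The next two results hold for every class size.

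\begin{theorem}\label{th-symmetry}
Suppose an automorphism $\varphi$ satisfies $|q(\varphi(t))-q(t)|=d>0$ for some $t$. Then no unsupervised scheme, with any number of documents per student, is $\varepsilon$-secure for the exact environments when $\varepsilon<d^2$.

Consequently, $\varepsilon$-secure schemes for the $\kappa$-regular environments exist in large classes, for all $\kappa$, $C$ and $\varepsilon$, if and only if $q$ is invariant.
\end{theorem}

\begin{proof}
Transform each strategy as follows. Where it aims at quality $b$, aim at $\varphi^{-1}(b)$. On observing a signal or an ability $s$, act as it does on observing $\varphi(s)$. This is a bijection on strategies. Since $\varphi^{-1}(b)\preceq\theta$ exactly when $b\preceq\varphi(\theta)$, a transformed profile with abilities $\theta_u$ produces the same reports, messages and reading costs as the original profile with abilities $\varphi(\theta_u)$. These abilities have the same law, so the transformation preserves expected utilities and equilibria.

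A truthful equilibrium is thus mapped to an equilibrium with the same utilities in which ability $t$ is always reported as $\varphi(t)$. Its error is at least $d^2$. The last statement follows from this and Theorem~\ref{th-finite}.
\end{proof}

One might hope that a single document suffices, because an author with an unlucky hash can reword her submission. This fails when the hash is selected after the deadline.

\begin{theorem}\label{th-one}
No unsupervised scheme with one document per student is $\varepsilon$-secure for the exact environments when $\varepsilon<(\max q-\min q)^2/4$.
\end{theorem}

\begin{proof}
Suppose a scheme is $\varepsilon$-secure with slack $\delta$. Let $\tau$ be a truthful equilibrium of the exact environment with one form and no convention. It remains an equilibrium if forms and a convention are added and everyone ignores them.

Let $X=\{1,\dots,N\}$, and let $\omega=(\omega_x)_{x\in X}$ be a public table of independent draws from $\pi$. Call $\omega_x$ the \emph{fake ability} of a student who uses form $x$. Consider the following profile. Each student does her best, picks a uniformly random form, and reads nothing. Otherwise she follows $\tau$, using fake abilities in place of her own ability and her signals. The reports are independent of the true abilities, so the error is at least $(\max q-\min q)^2/4$.

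Let $u$ play any strategy against this profile. She chooses her form before $\omega$ is drawn, so her fake ability has law $\pi$. Given $\omega$, the other fake abilities are independent draws from the empirical distribution of the table. Given these as well, the other forms are uniform among those with matching entries. Replacing the empirical distribution by $\pi$ changes the law of the play by $o(1)$ in total variation as $N\to\infty$, uniformly over the strategies of $u$.

After this replacement, $u$ can simulate her strategy against $\tau$ in the original game. She does her best and privately picks a form $x$ as her strategy prescribes. On learning $\theta_u$, she draws a table conditioned on $\omega_x=\theta_u$. She reads her $k$ documents, and gives each a random form whose entry matches its quality. The true abilities of the simulated game affect no other student's behavior, so she draws them herself. This simulation costs $kC$, as $\tau$ does, so its expected score is at most her score in $\tau$.

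Scores are bounded, so no strategy earns an expected score above that of $\tau$ by more than $o(1)$ against the new profile. Following the new profile earns the score of $\tau$, up to $o(1)$, at no cost. For large $N$ the profile is therefore a $\delta$-equilibrium that every student prefers to $\tau$, contradicting Definition~\ref{def-secure}.
\end{proof}

\section{Conclusions}

When students can freely imitate work within their ability and reviewers do not confer, a large class can certify its own grades. One extra document per student replaces both the instructor's grading and the restriction to admissible strategies. On a finite scale with regular noise, the only obstruction is a symmetry of the scale that changes the grade.

The result has limits. Every feature that authors cannot choose freely must be part of the known scale. The certificate is valid in expectation over the convention, and it says nothing about any single grade. Like the global variance scheme of \cite{source}, our scheme is not individually fair, since an honest student pays for collusion by others. Finally, the weights and class sizes in our proofs are far too large for a classroom, and it is open how small they can be made.

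\section*{Appendix}

The following lemma compares the actual class with the ideal experiment. It is used in the proof of Lemma~\ref{lem-cert}.

\begin{lemma}\label{lem-sampling}
Fix a profile and condition on $\omega$. The joint law of a random student's ability and the reports on her documents is within $O(1/n)$, in total variation, of its law in the ideal experiment. For each ring $A$ and each $f:S^4\to[-1,1]$,
\[
\E\langle f,\hat p_A-p\rangle^2=O(1/n),\qquad
\E\langle f,\hat p_A^\circ-p^\circ\rangle^2=O(1/n).
\]
The constants are absolute.
\end{lemma}

\begin{proof}
Let $T=\{0,1,4,9,11\}$. The twenty differences between distinct elements of $T$ are
\[
\pm1,\ \pm2,\ \pm3,\ \pm4,\ \pm5,\ \pm7,\ \pm8,\ \pm9,\ \pm10,\ \pm11 .
\]
They are nonzero and distinct modulo any ring size of at least $23$.

Attach to each seat its occupant's ability, hint and private randomness, the numbering of its reviewers, the order in which it sees its documents, and the randomness that generates its signals. These data are independent across seats, and independent of the seating and of $\omega$. The reports made at seat $j$ depend only on $\omega$ and on the occupants and data of the seats $j-T$.

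The reports $r^i$ on the documents of seat $i$ therefore depend only on the four sets $i+d-T$, for $d\in T\setminus\{0\}$. Any two of these sets meet only in $i$. Their union, the \emph{neighborhood} of $i$, has $17$ seats, all within distance $11$ of $i$.

Suppose the occupants of the neighborhood were drawn with replacement. Given the occupant and data of seat $i$, the four reports would then be independent. Each reviewer would be a sample student. Her other three documents would come from independent sample students, each being a submission with probability $1/2$, and the order would be random. So a report on a document $z$ would have law $\mu(z)$, whether $z$ is the submission or the challenge. This is exactly the ideal experiment. Two disjoint neighborhoods would give two independent copies of it.

Drawing at most $34$ occupants without replacement differs from drawing them with replacement by at most $34^2/n$ in total variation. This proves the first claim. It also shows that
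\[
\E\big[(f(r^i)-\langle f,p\rangle)(f(r^j)-\langle f,p\rangle)\big]=O(1/n)
\]
when the neighborhoods of $i$ and $j$ are disjoint. For each $i$, at most $45$ seats $j$ fail this condition, and their terms are at most $4$. Summing over $i,j\in A$ and dividing by $|A|^2$ gives the bound for $\hat p_A$.

For $\hat p^\circ_A$, add to the data of each seat the randomness that its occupant would use to imitate. The reports that she would then receive depend on the same neighborhood, and have law $p^\circ$ under sampling with replacement. The same computation applies.
\end{proof}

\end{document}
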